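# Sharp Eigenvalue Gains from Hessian Sparsification in Entropic Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Qiu showed that zeroing off-diagonal entries of the entropic optimal transport Hessian moves both extreme eigenvalues strictly inward. We bound how far they move. Starting from any connected pattern, and for any set of deleted entries, each eigenvalue moves by between $\gamma/(1+\gamma)$ and $1$ times its first-order prediction. Here $\gamma$ is a relative spectral gap of the starting matrix, and both constants are optimal for every $\gamma$. We then show that a suitable choice of entries removes the dependence on the gap. Suppose that no entry of the plan exceeds a fraction $\theta$ of its row or column sum. For every $s\in(0,1)$, the spectrum of the diagonally scaled Hessian can be confined to $[1-s,1+s]$ by discarding a fraction at most $1-s+30\theta^2/s$ of the mass, plus one column if a dual variable is fixed. The fraction $1-s$ is always necessary. Apart from that column, the worst-case excess has order exactly $\min\{s,\theta^2/s\}$.

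## 1. Introduction

Optimal transport (OT), which goes back to Monge, asks for the cheapest way to rearrange one distribution into another. For probability vectors $a\in\mathbb R^n$, $b\in\mathbb R^m$ and a cost matrix $M$, it is the linear program

$$\min\{\langle P,M\rangle: P\mathbf 1=a,\ P^T\mathbf 1=b,\ P\ge0\}.$$

Entropic regularization makes the dual problem smooth, but its Hessian is dense. Sparse Newton methods therefore set most off-diagonal entries to zero. Wang and Qiu (2025) proved that, when a full row and column are retained, this strictly lowers the largest eigenvalue and strictly raises the smallest. Their theorem gives no size for either change. We answer two questions that it leaves open.

*How much does a given sparsification gain?* Theorem 3.1 bounds both changes from above and below, with optimal constants. It needs only that the starting pattern be connected, and it contains the theorem of Wang and Qiu. As a consequence, discarding a fraction $\delta$ of the mass gives a diagonally scaled condition number of order $1/\delta$, with a constant depending only on the spectral gap of the plan (Theorem 3.2). For a fixed cost range and regularization, this is independent of $n$ and $m$. Without sparsification, that condition number is at least $2m-1$ for uniform column sums.

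*How much can the best sparsification gain?* When the gap is small, keeping the largest entries can discard most of the mass and still leave an arbitrarily large condition number. Theorem 3.3 gives a different rule whose guarantee involves no gap. It matches a universal lower bound up to a term quadratic in the relative size $\theta$ of the entries, plus one column if a dual variable is fixed. The order of this term is optimal in the worst case.

## 2. Background and Related Work

**Notation.** Let $n,m\ge2$ and $[n]=\{1,\dots,n\}$. The order $\le$ is entrywise, $\preceq$ is the semidefinite order, and $\|\cdot\|$ is the spectral norm. The $k\times k$ matrix of ones is $J_k$. A *mask* is a set $\Omega\subseteq[n]\times[m]$. We also view it as a bipartite graph in which $(i,j)$ joins the vertices $i$ and $n+j$.

**The Sinkhorn Distance.** With regularization $\eta>0$ (Cuturi, 2013), each dual point defines a plan $T_{ij}=x_iy_je^{-M_{ij}/\eta}$ with $x,y>0$. Thus $T>0$ throughout, and we rescale it to have total mass one. Put

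$$d=\begin{pmatrix}T\mathbf 1\\T^T\mathbf 1\end{pmatrix},\qquad D=\operatorname{diag}(d),\qquad A_\Omega=\begin{pmatrix}0&T_\Omega\\T_\Omega^T&0\end{pmatrix},$$

where $T_\Omega$ agrees with $T$ on $\Omega$ and vanishes elsewhere.

Wang and Qiu fix the last dual variable. We set $m'=m-1$ in that convention and $m'=m$ if no variable is fixed. For $\Omega\subseteq[n]\times[m']$, the sparsified Hessian $H_\Omega$ is, up to a scalar, the leading block of $D+A_\Omega$ of order $N=n+m'$. The full mask gives the Hessian $H$. Let $\beta=d_{n+m}$ if $m'=m-1$, and $\beta=0$ otherwise.

Define $\bar T_{ij}=T_{ij}/\sqrt{d_id_{n+j}}$ and

$$T(\Omega)=\sum_{(i,j)\in\Omega}T_{ij},\qquad \delta(\Omega)=1-T(\Omega),\qquad s(\Omega)=\|\bar T_\Omega\|.$$

After symmetric scaling to unit diagonal, $H_\Omega$ has extreme eigenvalues $1\pm s(\Omega)$. Its *scaled condition number* is therefore

$$\kappa(\Omega)=\frac{1+s(\Omega)}{1-s(\Omega)}.$$

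This is the quantity relevant to conjugate gradients with diagonal preconditioning. It is the ordinary condition number when $n=m$ and the marginals of $T$ are uniform.

**Sparsification Schemes.** Tang et al. (2024) proposed sparse Newton iterations for this problem. Tang and Qiu (2024) gave a scheme with controlled approximation error, and Pan et al. (2026) use an adaptive threshold. The closest result to ours is the eigenvalue comparison of Wang and Qiu (2025). The GPU solver of Qiu (2026, Theorem 4.1) relies on the same qualitative comparison.

**Eigenvalues under Deletion.** The first-order upper bound on the decrease of a Perron eigenvalue is Rayleigh's principle; see Van Mieghem et al. (2011) for its use in edge removal. For deleted *vertices* of a reversible chain, lower bounds in terms of the gap are classical (Aldous and Brown, 1992; Alon et al., 1995). Applied to the induced walk on edges, they give our Lemma A.2 for edge deletions with the constant $\gamma/2$. To our knowledge, the optimal constant $\gamma/(1+\gamma)$ is new.

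For choosing the edges, Saha et al. (2015) and Bazgan et al. (2018) give logarithmic approximation guarantees on general graphs. Theorem 3.3 concerns the normalized matrices that arise in OT, where it identifies the optimum up to an additive error.

## 3. The Proposed Bounds and Algorithm

We first treat arbitrary masks and then construct nearly optimal ones. The technical lemmas are proved in Appendix A.

### 3.1. Sparsifying the Hessian Matrix

Wang and Qiu delete one entry at a time and express the change through an eigenvector at an unknown intermediate matrix. The next theorem deletes any number of entries and uses only the starting matrix.

**Theorem 3.1.** *Let $\Omega'\subseteq\Omega\subseteq[n]\times[m']$, where $\Omega$ is connected on the $N$ vertices. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $H_\Omega$, and let $u,v$ be unit eigenvectors for $\lambda_1,\lambda_N$. Let $d_{\min},d_{\max}$ be the extreme diagonal entries of $H_\Omega$. Define*

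$$\gamma_+=\frac{\lambda_1-\lambda_2}{\lambda_1-d_{\min}},\qquad \Delta_+=2\sum_{(i,j)\in\Omega\setminus\Omega'}T_{ij}|u_iu_{n+j}|,$$

$$\gamma_-=\frac{\lambda_{N-1}-\lambda_N}{d_{\max}-\lambda_N},\qquad \Delta_-=2\sum_{(i,j)\in\Omega\setminus\Omega'}T_{ij}|v_iv_{n+j}|.$$

*Then $\gamma_\pm\in(0,1]$, and*

$$\frac{\gamma_+}{1+\gamma_+}\Delta_+\le\lambda_{\max}(H_\Omega)-\lambda_{\max}(H_{\Omega'})\le\Delta_+,$$

$$\frac{\gamma_-}{1+\gamma_-}\Delta_-\le\lambda_{\min}(H_{\Omega'})-\lambda_{\min}(H_\Omega)\le\Delta_-.$$

*If $\Omega'\ne\Omega$, then $\Delta_\pm>0$.*

*Proof.* Take $A=H_\Omega-d_{\min}I$ and $B=H_{\Omega'}-d_{\min}I$. Then $0\le B\le A$, and $A$ is irreducible. By the Perron–Frobenius theorem, $\gamma_+>0$ and $u$ can be chosen positive. The leading $2\times2$ block of $A$ is diagonal and nonnegative. By interlacing, the second eigenvalue of $A$ is nonnegative, so $\gamma_+\le1$. Since $u^T(A-B)u=\Delta_+$, Lemma A.2 gives the first pair of inequalities.

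For the second pair, let $Q=\operatorname{diag}(I_n,-I_{m'})$ and repeat the argument with

$$A=d_{\max}I-QH_\Omega Q,\qquad B=d_{\max}I-QH_{\Omega'}Q.$$

The Perron vector of $A$ is now $\pm Qv$. Neither Perron vector has a zero coordinate, which proves the last assertion. ∎

A mask containing a full row and column is connected. Theorem 3.1 therefore contains the strict inequalities of Wang and Qiu. For comparison with $H$, no condition on the retained entries is needed.

After diagonal scaling, the first-order term becomes the discarded mass. The largest singular value of $\bar T$ is $1$. Call $\gamma=1-\sigma_2(\bar T)\in(0,1]$ the *gap* of the plan.

**Theorem 3.2.** *Every mask, with $\delta=\delta(\Omega)$, satisfies*

$$\frac{\gamma}{1+\gamma}\,\delta\le1-s(\Omega)\le\delta. \tag{1}$$

*If $\delta>0$ and $\omega=\max M_{ij}-\min M_{ij}$, then at every dual point*

$$\frac2\delta\le\kappa(\Omega)+1\le\frac{2(1+1/\gamma)}{\delta}\le\frac{3+e^{\omega/\eta}}{\delta}. \tag{2}$$

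*Proof.* Apply Lemma A.2 to $A=D^{-1/2}A_{[n]\times[m]}D^{-1/2}$ and $B=D^{-1/2}A_\Omega D^{-1/2}$. The Perron eigenvalue of $A$ is $1$, its unit eigenvector is $u=\sqrt{d/2}$, and its second eigenvalue is $1-\gamma$. Also $u^T(A-B)u=\delta$ and $\lambda_{\max}(B)=s(\Omega)$. This proves (1) and the first two inequalities in (2).

For the last one we use the inequality of Hopf (1963). If a positive matrix satisfies $W_{ij}W_{kl}\le e^\Lambda W_{il}W_{kj}$ for all indices, then its row normalization contracts the oscillation $\max z-\min z$ of every vector $z$ by the factor $\tanh(\Lambda/4)$.

Both $T$ and $T^T$ satisfy this condition with $\Lambda=2\omega/\eta$. The product of their row normalizations is similar to $\bar T\bar T^T$ and has a nonconstant eigenvector with eigenvalue $(1-\gamma)^2$. Hence $1-\gamma\le\tanh(\omega/(2\eta))$, or equivalently $2/\gamma\le1+e^{\omega/\eta}$. ∎

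When $m'=m-1$, the unsparsified Hessian has $\delta=\beta$. Thus every mask divides $\kappa+1$ by at least

$$\frac{\gamma}{1+\gamma}\cdot\frac{\delta(\Omega)}{\beta}.$$

For uniform column sums $\beta=1/m$, so this factor grows linearly with $m$ when $\gamma$ and $\delta$ are fixed.

### 3.2. Removing the Dependence on the Gap

By (1), achieving $s(\Omega)\le s$ requires discarding mass at least $1-s$. For an arbitrary mask, the amount that guarantees it is larger by the factor $1+1/\gamma$. A well-chosen mask avoids this factor. Its loss is controlled by

$$\theta(T)=\max_{i,j}\frac{T_{ij}}{\min\{d_i,d_{n+j}\}}.$$

**Theorem 3.3.** *Let $s\in(0,1)$, $\lambda=1-s$ and $\theta>0$.*

*(a) Every plan with $\theta(T)\le\theta$ has a mask $\Omega\subseteq[n]\times[m']$ with $s(\Omega)\le s$ and*

$$\delta(\Omega)\le\lambda+\min\{s,\,30\theta^2/s\}+\beta.$$

*(b) If also $\theta\le1/5$, it has such a mask with*

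$$\delta(\Omega)\le\frac{1+\frac52\theta}{1-\lambda}\left(\theta^2+\sqrt{\lambda^2+\lambda\theta^2}\right)+\beta.$$

*(c) If $\theta\le1/2$, there are arbitrarily large plans with uniform marginals and $\theta(T)\le\theta$ for which $s(\Omega)\le s$ forces*

$$\delta(\Omega)\ge\lambda+10^{-4}\min\{s,\,\theta^2/s\}.$$

*Proof.* Removing the last column from a mask costs at most $d_{n+m}$ and does not increase $s(\Omega)$. We may therefore take $m'=m$. Note that $A_\Omega\preceq sD$ is equivalent to $s(\Omega)\le s$.

*Part (b).* Apply Lemma A.4 to $\Omega_1=[n]\times[m]$ with

$$r=d,\qquad q=\lambda d,\qquad \vartheta=\theta,\qquad \nu=\nu'=\lambda.$$

Then $r-q=sd$, $\mathbf 1^Tq=2\lambda$ and $\zeta=\theta^2/\lambda$, and the bound follows.

*Part (a).* The empty mask has $\delta=\lambda+s$. It remains to prove the bound $\lambda+30\theta^2/s$ when $y:=\theta/s<1/5$.

If $\lambda\le2\theta$, then $1/(1-\lambda)\le1+2y$. Part (b) gives

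$$\delta\le(1+\tfrac52y)(1+2y)(\lambda+\tfrac32\theta^2)\le(1+\tfrac{11}2y)(\lambda+\tfrac32\theta^2)\le\lambda+15\theta^2/s.$$

If $\lambda>2\theta$, apply Lemma A.3 with $x=s+2\theta$. It gives a mask $\Omega_1$ whose degree vector $r=A_{\Omega_1}\mathbf 1$ satisfies

$$(s+\theta)d\le r\le(s+3\theta)d.$$

Put $q=r-sd$ and $q_0=\mathbf 1^Tq/2$. Then $T(\Omega_1)=s+q_0$ and $q_0\le3\theta$. Lemma A.4 applies with

$$\vartheta=\nu=\frac{\theta}{s+\theta},\qquad \nu'=\frac{3\theta}{s+3\theta}.$$

Here $\zeta=\vartheta\le y$ and $1/(1-\nu')=1+3y$. We obtain $\Omega\subseteq\Omega_1$ with $A_\Omega\preceq sD$ and

$$T(\Omega_1\setminus\Omega)\le q_0(1+\tfrac52y)\left[y+(1+\tfrac y2)(1+3y)\right]\le q_0(1+10y).$$

Therefore $T(\Omega)\ge s-10yq_0\ge s-30\theta^2/s$.

*Part (c).* Let $K=\lceil1/\theta\rceil\le2/\theta$, and first take $T=J_k/k^2$ for some $k\ge K$. A mask is then a zero-one matrix $Z$ with $s(\Omega)=\|Z\|/k$. We choose $k$ in three cases.

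1. Suppose $s<1/K$, and take $k=K$. Only the empty mask is feasible, so $\delta-\lambda=s$.

2. Suppose $1/K\le s\le1-1/(8K)$. For $K\le k\le9K$, the numbers $k\min\{s,1-s\}$ span a length at least $1$ in steps at most $1/2$. So for some such $k$, the fractional part of $\rho=ks\ge1$ lies in $[1/4,3/4]$. Let $j=\lfloor\rho\rfloor$, and let $z_i$ be the row sums of a feasible $Z$, with mean $\bar z$. Since $(z_i-j)(z_i-j-1)\ge0$,
$$\rho^2\ge\frac1k\sum_i z_i^2\ge(2j+1)\bar z-j(j+1).$$
Thus $(2j+1)(\rho-\bar z)\ge(\rho-j)(j+1-\rho)\ge3/16$. Using $2j+1\le3\rho$, we get
$$\delta-\lambda=\frac{\rho-\bar z}{k}\ge\frac1{16sk^2}\ge\frac{\theta^2}{5184s}.$$

3. Suppose $\lambda<1/(8K)$. Some $k\in[K,2K]$ has $\lambda k^2\bmod1\in(0,1/2]$. Indeed, $k=K$ works if $\lambda K^2\le1/2$. Otherwise the numbers $\lambda k^2$ span more than $3/2$ in steps smaller than $1/2$. Since $\delta\ge\lambda$ by (1) and $\delta k^2$ is an integer, $\delta-\lambda\ge1/(2k^2)\ge\theta^2/(64s)$.

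The same bounds hold, block by block, for a normalized direct sum of any number of copies of $T$. To make such a plan positive, mix it with the uniform plan with weight $\varepsilon$. A mask feasible for the mixture has norm at most $s/(1-\varepsilon)$ for the direct sum. There are finitely many masks, so for small $\varepsilon$ it is feasible for the direct sum too. Its mass changes by at most $\varepsilon$, which the constant $10^{-4}$ absorbs. ∎

When $m'=m$, parts (a) and (c) determine the worst-case excess up to absolute constants, for all $s$ and all $\theta\le1/2$. In particular, the worst-case mass needed to reach a scaled condition number $\kappa\ge2$ is

$$\frac{2}{\kappa+1}+\Theta(\theta^2).$$

Part (b) also identifies a constant. If $m'=m$, $\theta\to0$ and $\lambda=o(\theta^2)$, then mass $(1+o(1))\theta^2$ suffices. The plan $J_k/k^2$ with $\theta=1/k$ must lose at least one entry, of mass $\theta^2$.

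The construction can be combined with any existing sparsity rule.

**Corollary 3.4.** *Let $\Omega_0\subseteq[n]\times[m']$ discard mass $\delta_0\in(0,1)$. There is $\Omega\subseteq\Omega_0$ with*

$$\delta(\Omega)\le2\delta_0+\frac{30\,\theta(T)^2}{1-\delta_0},\qquad \kappa(\Omega)\le\frac2{\delta_0}-1.$$

*No mask that discards mass at most $\delta_0$ has a scaled condition number below $2/\delta_0-1$.*

*Proof.* Intersect $\Omega_0$ with the mask of Theorem 3.3(a) for $s=1-\delta_0$ and $m'=m$. The last statement follows from (1). ∎

### 3.3. The Round-and-Trim Algorithm

The proof of Theorem 3.3(a) is constructive, because Lemma A.4 needs only a local minimum.

> **Algorithm 1. Round and trim**
>
> **Input:** a plan $T$ and a target $s\in(0,1)$, with $\theta=\theta(T)$.
>
> **Output:** a mask satisfying Theorem 3.3(a).
>
> 1. If $s^2\le30\theta^2$, return $\emptyset$.
> 2. If $1-s\le2\theta$, set $\Omega_1=[n]\times[m]$. Otherwise obtain $\Omega_1$ from Lemma A.3 with $x=s+2\theta$.
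> 3. Set $r=A_{\Omega_1}\mathbf 1$ and $q=r-sd$. Define $\mu$ by (9), using the parameters in the proof of Theorem 3.3.
> 4. Starting from $\Omega=\emptyset$, insert or delete one entry of $\Omega_1$ as long as this lowers
> $$q^T(\operatorname{diag}(r)-A_\Omega)^{-1}q+2\mu\,T(\Omega_1\setminus\Omega).$$
> A singular matrix counts as the value $+\infty$.
> 5. Return $\Omega\cap([n]\times[m'])$.

The algorithm terminates because there are finitely many masks. Remark A.5 gives a variant that makes $O(nm/(\varepsilon^2(1-s)))$ changes and discards only $O(\varepsilon)$ more than the stated bound.

## 4. Extremal Examples

**Proposition 4.1.** *For every value in $(0,1]$ of the gap parameter, the constants in Theorem 3.1 and in (1) are best possible.*

*Proof.* Let $n=m=m'$ and

$$T=(1-\gamma)I/n+\gamma J_n/n^2.$$

This plan has gap $\gamma$. Keep the leading $k\times k$ block, where $k<n$, and put $p=1-k/n$. Then

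$$1-s(\Omega)=\gamma p,\qquad \delta(\Omega)=1-(1-p)(1-\gamma p)=p(1+\gamma-\gamma p).$$

The ratio tends to $\gamma/(1+\gamma)$ as $p\to0$. If instead we delete one cyclic off-diagonal, all row and column sums of $\bar T_\Omega$ equal $1-\delta$, so $1-s(\Omega)=\delta$.

For Theorem 3.1, start from the full mask in the same examples. Then $\gamma_\pm=\gamma$ and $\Delta_\pm=\delta/n$, and both extreme eigenvalues move by $(1-s(\Omega))/n$. ∎

The block mask avoids the last column, so the lower constant in (1) is also optimal when $m'=m-1$.

**Example 4.2 (keeping the largest entries).** Let $n=m=4k$, $k\ge2$, $0<\varepsilon<1/10$, and

$$T=(1-\varepsilon)\begin{pmatrix}J_k/(nk)&0\\0&J_{3k}/(3nk)\end{pmatrix}+\varepsilon J_n/n^2.$$

Keep the first row, the first column and the largest 10% of the other entries. This retains the whole first block, so $s(\Omega)\ge1-\varepsilon$ and $\kappa(\Omega)\ge2/\varepsilon-1$. Yet the retained mass is at most $1/4+2/15+\varepsilon<1/2$.

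Here $\theta(T)\le1/k$. Intersect this mask with the mask of Theorem 3.3(a) for $s=0.9$ and $m'=m$. The additional loss is at most $0.1+34/k^2$, and the condition number becomes at most $19$, however small $\varepsilon$ is.

## 5. Conclusion

From a connected pattern, sparsification moves each extreme eigenvalue by at least the fraction $\gamma/(1+\gamma)$ of its first-order prediction, and this fraction is optimal. For plans with small relative entries, well-chosen masks nearly attain the universal limit $\kappa+1=2/\delta$, whatever the gap, once $\delta$ is large compared with $\theta^2+\beta$. These results concern the conditioning of the sparse matrix. They make no claim about the number of outer quasi-Newton iterations, and we leave open whether the masks of Theorem 3.3 can be found in nearly linear time.

## A. Technical Lemmas

### A.1. A Reverse Rayleigh Inequality

Fix $\gamma\in(0,1]$ and write

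$$\sigma=1-\gamma,\qquad C=\frac1{1+\gamma},\qquad \tau=\gamma C=1-C.$$

For $x\ge0$ define

$$\psi(x)=\min\{x,\gamma(1-x)_+\},\qquad \phi(x)=1-x+\psi(x).$$

Thus $\phi$ equals $1$ on $[0,\tau]$, equals $(1-x)/C$ on $[\tau,1]$, and equals $1-x$ on $[1,\infty)$.

**Lemma A.1.** *For $x,y\ge0$ and $\chi\in[0,1]$,*

$$\frac{x^2+y^2}2-\chi xy\ge\tau(1-\chi)+C\left[\sigma\frac{\phi(x)^2+\phi(y)^2}2-\phi(x)\phi(y)\right]+\frac{\psi(x)^2+\psi(y)^2}2.$$

*Proof.* Write $U=\phi(x)$, $V=\phi(y)$ and $R=(\psi(x)^2+\psi(y)^2)/2$. The inequality is affine in $\chi$. It suffices to show that both

$$F_1=\tfrac12(x-y)^2-\tfrac12C\sigma(U-V)^2+\tau UV\qquad\text{and}\qquad F_0=F_1+xy-\tau$$

are at least $R$. By symmetry there are three cases.

Suppose $x,y\le1$. We have $|x-y|\ge C|U-V|$ and $C^2-C\sigma=\tau^2$. Also $0\le\psi\le\tau\phi$ on $[0,1]$. Hence

$$F_1\ge\tfrac12\tau^2(U-V)^2+\tau UV\ge\tfrac12\tau^2(U^2+V^2)\ge R.$$

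On each of $[0,\tau]$ and $[\tau,1]$, substitution gives $x^2-\psi(x)^2=1-2CU+C\sigma U^2$. Using this for $x$ and $y$ yields

$$F_0=R+C(1-U)(1-V)\ge R.$$

Suppose $x\le1$ and $y=1+z$ with $z\ge0$. Then $R$ does not depend on $z$, and

$$F_1(x,1+z)-F_1(x,1)=z(1-x-CU)+\tfrac12(1-C\sigma)z^2\ge0,$$

because $CU\le1-x$. The increment of $F_0$ is larger by $xz$. The first case therefore implies this one.

Suppose $x,y\ge1$. Then $R=0$ and

$$F_0\ge F_1=\tfrac12(1-C\sigma)(x-y)^2+\tau(x-1)(y-1)\ge0.\qquad∎$$

**Lemma A.2.** *Let $A$ be symmetric, nonnegative and irreducible, with Perron eigenvalue $\rho>0$ and unit Perron vector $u>0$. Suppose that its other eigenvalues are at most $(1-\gamma)\rho$, where $\gamma\in(0,1]$. Every symmetric $B$ with $0\le B\le A$ satisfies*

$$\frac\gamma{1+\gamma}\,u^T(A-B)u\le\rho-\lambda_{\max}(B)\le u^T(A-B)u.$$

*Proof.* The upper bound follows from $\lambda_{\max}(B)\ge u^TBu$.

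Let $(X,Y)$ be a random pair of indices with $\Pr(X=i,Y=j)=u_iA_{ij}u_j/\rho$. Both marginals are $(u_i^2)$. For a real vector $h$, write $\mathbb Eh=\mathbb Eh_X$. Applying the eigenvalue hypothesis to the vector $(u_ih_i)$ gives

$$\mathbb E[h_Xh_Y]\le\sigma\,\mathbb Eh^2+\gamma(\mathbb Eh)^2. \tag{3}$$

Put $\chi=B_{XY}/A_{XY}$ and $\delta=\mathbb E(1-\chi)=u^T(A-B)u/\rho\in[0,1]$. Write a nonnegative unit top eigenvector of $B$ as $(u_if_i)$. Then $\mathbb Ef^2=1$, $\bar f:=\mathbb Ef>0$, and

$$\mathcal E:=1-\frac{\lambda_{\max}(B)}\rho=\mathbb E\left[\frac{f_X^2+f_Y^2}2-\chi f_Xf_Y\right].$$

We must show $\mathcal E\ge\tau\delta$. Since $\chi\le1$ and $f\ge0$, inequality (3) gives

$$\mathcal E\ge\gamma(1-\bar f^2). \tag{4}$$

For $\ell>0$, apply Lemma A.1 to $x=f_X/\ell$ and $y=f_Y/\ell$, and take expectations. Put $z=1-\bar f/\ell$ and $c=\mathbb E\psi(f/\ell)$, so that $\mathbb E\phi(f/\ell)=z+c$. By (3) and Jensen's inequality,

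$$\mathcal E/\ell^2\ge\tau\delta-\tau(z+c)^2+c^2\ge\tau\delta-\gamma z^2.$$

The last step minimizes over $c$ and uses $\tau/(1-\tau)=\gamma$. Choose $\ell=\bar f/(1-C\delta)$, so that $z=C\delta$. Then

$$(1-C\delta)\mathcal E\ge\tau\delta\bar f^2. \tag{5}$$

Adding $C\delta$ times (4) to (5) gives $\mathcal E\ge\tau\delta$. ∎

### A.2. Rounding and Trimming

The first lemma is standard cycle-and-forest rounding, in the manner of Lenstra et al. (1990). Used alone, it gives an excess of order $\theta$ in Theorem 3.3.

**Lemma A.3.** *If $\theta(T)\le\theta$ and $x\in[0,1]$, there is a mask $\Omega_1$ with $|A_{\Omega_1}\mathbf 1-xd|\le\theta d$ entrywise.*

*Proof.* Give each edge $e$ the value $xT_e$, and call it fractional while its value lies in $(0,T_e)$. A cycle of fractional edges has even length. Alternately raise and lower its values by the same amount until one reaches an endpoint. This preserves all vertex sums. Repeat until the fractional edges form a forest.

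Root each tree and process its vertices from the root downward. At a vertex $v$, the parent edge, if any, has already been rounded, causing an error of magnitude at most $\theta d_v$. Round the child edges one at a time, down if the current error at $v$ is nonnegative and up otherwise. Each change is at most $\theta d_v$, so the error stays in $[-\theta d_v,\theta d_v]$. Let $\Omega_1$ consist of the edges with final value $T_e$. ∎

The next proof uses local exchanges on an inverse-matrix objective, as in optimal design (Fedorov, 1972). Its final identity is a form of the return-time formula of Kac (1947).

**Lemma A.4.** *Let $\Omega_1$ be a mask with $r=A_{\Omega_1}\mathbf 1>0$. Suppose that $T_e\le\vartheta r_v$ for each $e\in\Omega_1$ and each endpoint $v$ of $e$, where $\vartheta\le1/5$. Let $\nu r\le q\le\nu'r$ with $0<\nu\le\nu'<1$, and put $\zeta=\vartheta^2/\nu$. Then there is $\Omega\subseteq\Omega_1$ with $A_\Omega\preceq\operatorname{diag}(r-q)$ and*

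$$T(\Omega_1\setminus\Omega)\le\frac{\mathbf 1^Tq}{2}\left(1+\tfrac52\vartheta\right)\left(\zeta+\frac{\sqrt{1+\zeta}}{1-\nu'}\right).$$

*Proof.* For $\Omega\subseteq\Omega_1$, the matrix $L_\Omega=\operatorname{diag}(r)-A_\Omega$ is diagonally dominant and hence positive semidefinite. The matrix $\Pi=\operatorname{diag}(r)^{-1}A_\Omega$ is substochastic, with entries at most $\vartheta$.

Call $\Omega$ *admissible* if $L_\Omega$ is nonsingular, or equivalently if $\Pi$ has spectral radius below one. The empty mask is admissible, and so is every subset of an admissible mask. For an admissible mask put

$$G=L_\Omega^{-1}=\sum_{k\ge0}\Pi^k\operatorname{diag}(r)^{-1},\qquad w=Gq>0,\qquad \Phi(\Omega)=q^Tw.$$

*Step 1: entries of the inverse.* Let $i,j$ be the endpoints, in either order, of an edge of $\Omega_1$ with weight $t$. The numbers $h_k=(\Pi^k\mathbf 1)_i$ are nonincreasing, with $h_0=1$ and $\sum_kh_k=(Gr)_i\le w_i/\nu$. Therefore

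$$\sum_{k\text{ odd}}h_k\le\frac{w_i}{2\nu},\qquad \sum_{k\text{ even}}h_k\le\frac12+\frac{w_i}{2\nu}.$$

For every vertex $v$ we have $(\Pi^{k+1})_{iv}\le\vartheta h_k$. Since the graph is bipartite, only even powers contribute to $G_{ii}$ and only odd powers to $G_{ij}$. Using $t\le\vartheta\min\{r_i,r_j\}$, we obtain

$$tG_{ii}\le\vartheta+\tfrac12\zeta w_i,\qquad tG_{ij}\le\tfrac12\vartheta^2+\tfrac12\zeta w_i. \tag{6}$$

*Step 2: changing one edge.* Let $\Omega^-$ be admissible and omit this edge, and let $\Omega^+$ be obtained by inserting it. Mark the corresponding quantities by $\pm$, and put

$$S^\pm=w_i^\pm+w_j^\pm,\qquad E=e_ie_j^T+e_je_i^T,\qquad \alpha=1-\vartheta-\vartheta^2/2.$$

If $\Omega^+$ is admissible, then $w^+=w^-+tG^-Ew^+\ge w^-$. By (6),

$$w_i^+\le w_i^-+\vartheta w_j^++\tfrac12\vartheta^2w_i^++\tfrac12\zeta w_i^-S^+.$$

Adding the same inequality with $i$ and $j$ exchanged gives $\alpha S^+\le S^-+\zeta S^-S^+/2$, that is,

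$$\frac\alpha{S^-}\le\frac1{S^+}+\frac\zeta2. \tag{7}$$

Moreover $\Phi^+-\Phi^-=t(w_i^-w_j^++w_j^-w_i^+)$, so

$$tS^-\min\{w_i^+,w_j^+\}\le\Phi^+-\Phi^-\le\tfrac12t(S^+)^2. \tag{8}$$

If $\Omega^+$ is not admissible, the Perron–Frobenius theorem gives a nonzero $z\ge0$ with $L_{\Omega^+}z=0$. Then $z=tG^-Ez$, which forces $z_i+z_j>0$. The same use of (6) gives $\alpha\le\zeta S^-/2$. Thus (7) still holds with $S^+=\infty$.

*Step 3: a local minimum satisfies the spectral bound.* Set

$$\mu=\frac{\alpha(1-\nu')^2}{1+\zeta}. \tag{9}$$

Choose an admissible $\Omega$ at which no admissible single insertion or deletion lowers $\Phi(\Omega)+2\mu T(\Omega_1\setminus\Omega)$.

We claim that $w\le\mathbf 1$. Suppose $w_i>1$. Since $w_i=q_i/r_i+(\Pi w)_i$, some neighbor $j$ of $i$ in $\Omega$ has $w_j>1-\nu'$. Apply Step 2 to this edge with $\Omega^+=\Omega$. Inequality (7) gives

$$S^->\frac{2\alpha(1-\nu')}{1+\zeta}.$$

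By (8), deleting the edge lowers $\Phi$ by more than $2\mu t$, a contradiction.

It follows that

$$A_\Omega w=\operatorname{diag}(r)w-q\le\operatorname{diag}(r-q)w.$$

Since $w>0$, the nonnegative matrix $\operatorname{diag}(r-q)^{-1}A_\Omega$ has spectral radius at most one. Hence $A_\Omega\preceq\operatorname{diag}(r-q)$.

*Step 4: the discarded mass.* Take an edge of $\Omega_1\setminus\Omega$ and apply Step 2 with $\Omega^-=\Omega$. Either $S^+=\infty$, or local minimality and (8) give $S^+\ge2\sqrt\mu$. In both cases (7) gives

$$w_i+w_j\ge\frac{2\alpha}{\zeta+\mu^{-1/2}}.$$

Summing the equations $L_\Omega w=q$ yields

$$\mathbf 1^Tq=\sum_{e=\{i,j\}\in\Omega_1\setminus\Omega}T_e(w_i+w_j).$$

Consequently

$$T(\Omega_1\setminus\Omega)\le\frac{\mathbf 1^Tq}{2\alpha}\left(\zeta+\mu^{-1/2}\right)\le\frac{\mathbf 1^Tq}{2\alpha^{3/2}}\left(\zeta+\frac{\sqrt{1+\zeta}}{1-\nu'}\right).$$

Finally, $\alpha^{-3/2}\le(1-1.1\vartheta)^{-3/2}\le1+\frac52\vartheta$ on $[0,1/5]$. The second inequality holds at both endpoints and hence throughout by convexity. ∎

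**Remark A.5 (number of changes).** Fix $\varepsilon\in(0,1/2)$ and modify step 4 of Algorithm 1. Never insert an edge of weight below $\varepsilon/(nm)$. Delete an edge of weight $t$ when $\Phi$ falls by more than $2\mu t$, and insert it when $\Phi$ rises by less than $2(1-\varepsilon)\mu t$.

The nonnegative quantity $\Phi+(2-\varepsilon)\mu T(\Omega_1\setminus\Omega)$ starts at a value at most $4$, and each change lowers it by at least $\mu\varepsilon^2/(nm)$. The parameters of Algorithm 1 satisfy $1/\mu=O(1/(1-s))$, so there are $O(nm/(\varepsilon^2(1-s)))$ changes.

At termination, Step 3 of the proof is unchanged. Step 4 holds with $(1-\varepsilon)\mu$ in place of $\mu$ for all edges except the small ones, whose total mass is at most $\varepsilon$. The spectral bound is therefore preserved exactly, and the mass bound increases by $O(\varepsilon)$.
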